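# One Potential for Two Timescales: A Short Convergence Proof for Dynamic Mechanism Design under Gradient Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic mechanism design can be posed as a min–max problem between a designer and a deviating agent. We give a short, self-contained proof of the convergence theorem of *Mechanism Design as Inverse Games*. Assume finite types, a smooth objective, unbiased gradient estimates of bounded variance, finite distribution mismatch, and a policy class satisfying closure and gradient-dominance conditions. Then, with high probability, two-timescale stochastic gradient descent ascent visits an approximately stationary mechanism within polynomially many steps. For affine mechanisms in contextual-bandit environments, this mechanism is approximately min–max optimal. The proof applies one elementary inequality to each player and adds the results so that the best-response gap cancels. The printed theorem needs some clarifications, and examples show that the three substantive ones are necessary.

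## 1 Introduction

*Dynamic mechanism design (DMD)* asks for rules under which agents with changing private information choose to report it truthfully. Anonymous (2026), henceforth *the source paper*, searches for such rules with *two-timescale stochastic gradient descent ascent (SGDA)*. A slow player adjusts the mechanism while a fast player looks for profitable lies. Its main result, Theorem 4.1, gives polynomial-time convergence under smoothness and gradient-dominance assumptions.

The published proof rests on four outside results. Two theorems of Bhandari & Russo (2022) give gradient dominance for the fast player. A theorem of Daskalakis et al. (2021) gives convergence; it assumes dominance for both players, so the reader must check that its proof survives with one. A lemma of Lin et al. (2020) converts the conclusion into near-stationarity.

The analysis of Daskalakis et al. is the closest earlier work, and the simplest we know for this setting. We keep its two Moreau envelopes but use only their *values*. This removes the differential calculus of envelopes, the transfer of gradient dominance to an envelope, and the separate bound on the fast player's accumulated error.

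**Contribution.** Sections 2 and 3 recall the model. Section 4 states both parts of the theorem with explicit step sizes and lists every difference from the printed wording. Appendix B gives the proof, which invokes no outside convergence or policy-gradient theorem. It also repairs the convexity step in part (b). Appendix C gives counterexamples to three other readings of the statement.

## 2 Preliminaries

**Terminology.** Let $X$ be a nonempty compact convex set with Euclidean projection $\Pi_X$. A differentiable function $\varphi$ is *$c$-dominated* on $X$ if

$$\max_X\varphi-\varphi(x)\le c\max_{x'\in X}\langle\nabla\varphi(x),x'-x\rangle\qquad\text{for all }x\in X.$$

The source paper's $(c,\mu)$-gradient dominance, written for maximization, implies this. We write $\xi\in\mathcal DF(x)$ if $F(z)\ge F(x)+\langle\xi,z-x\rangle-o(\|z-x\|)$ as $z\to x$ in $X$. For convex $F$, the inequality then holds throughout $X$ without the error term.

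**Markov decision processes (MDPs).** Our MDPs have Borel states $b$, finitely many actions $a$, bounded rewards $r$, discount $\gamma<1$, and initial law $\mu$. A stationary policy $\pi$ has transition kernel $P_\pi$, value function $J_\pi$, payoff $U(\pi)=\int J_\pi\,d\mu$, and *occupancy measure*

$$d_\pi=\sum_{\tau\ge0}\gamma^\tau\mu P_\pi^\tau\ \ge\ \mu .$$

For a parameterized policy $\pi^w$ we write $P_w$, $J_w$, $U(w)$ and $d_w$. The *advantage* of $\pi$ over $\pi^w$, and its average, are

$$A_w(b,\pi)=\mathbb E\big[r(b,a)+\gamma J_w(b')\big]-J_w(b),\qquad B_w(w')=\int A_w(b,\pi^{w'})\,d_w(db),$$

where $a\sim\pi(b)$ and $b'$ is the next state. Note that $A_w(b,\pi^w)=0$.

## 3 Optimal Dynamic Mechanism Design

**The model.** We use the discounted infinite-horizon setting of the source paper's Section 4.1. In each period, $n$ agents privately observe types from finite sets and submit reports. A mechanism $g^\theta$, $\theta\in\Theta$, maps the report history to a public outcome. Everyone receives a bounded reward, and the types move by a Markov kernel. Under truthful reporting, the principal earns $v(\theta)$ and agent $i$ earns $h_i(\theta)$.

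When the others are truthful, agent $i$ faces an MDP whose state is her belief. As in the source paper, we take the classical belief reduction as part of the model (Bertsekas & Shreve, 1978). It says that the optimal value $U_i^*(\theta)$ of this MDP is her best payoff over all reporting strategies, and that a stationary policy $\pi^*$ attains it. Her parameterized policy $\pi^{w_i}$ earns $U_i(\theta,w_i)$, where $w=(w_i)_i\in\mathcal W=\prod_i\mathcal W_i$.

**The objective.** Fix a target payoff $\delta$, a weight $\alpha\ge0$, and $\kappa>0$. With $\phi_\kappa(x)=\sqrt{x^2+\kappa^2}-\kappa$, let

$$f_\kappa(\theta,w)=\phi_\kappa(v(\theta)-\delta)+\alpha\sum_i\big(U_i(\theta,w_i)-h_i(\theta)\big)+\sum_i\phi_\kappa(h_i(\theta)),$$

and let $V_\kappa(\theta)=\max_w f_\kappa(\theta,w)$. Setting $\kappa=0$ gives the unsmoothed objective $f_0$ and its max-value function $V_0$.

## 4 Computational Results

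> **Algorithm 1** Two-Timescale SGDA
>
> Start at any $(\theta_0,w_0)\in\Theta\times\mathcal W$. For $t=0,\dots,T-1$:
> 1. Draw an estimate $G=(G_\theta,G_w)$ of $\nabla f_\kappa(\theta_t,w_t)$.
> 2. Set $\theta_{t+1}=\Pi_\Theta(\theta_t-\eta_\theta G_\theta)$ and $w_{t+1}=\Pi_{\mathcal W}(w_t+\eta_wG_w)$.

Let $\ell_{f_\kappa}$ and $\ell_{\nabla f_\kappa}$ be the Lipschitz constants of $f_\kappa$ and its gradient, and let $\sigma^2$ bound $\mathbb E\|G\|^2$ given the past. The *mismatch coefficient* $M$ is the least number with $d_{\pi^*}\le M\mu$ for every $\theta$ and every agent. With $c$ the dominance constant of Assumption 1 (Appendix B), put

$$L=\max\{1,\ell_{f_\kappa},\ell_{\nabla f_\kappa},\sigma\},\qquad D=\max\{1,\operatorname{diam}(\Theta\times\mathcal W)\},\qquad C=\max\{1,cM\}.$$

**Theorem 4.1.** *Let Assumptions 1–3 hold, let $L$ and $M$ be finite, and let $G$ be unbiased given the past. Fix $\varepsilon\in(0,1)$ and an integer $K\ge1$. Set $s=\varepsilon^2/(144CL^2D^4)$ and run Algorithm 1 with*

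$$0<\eta_w\le s^2/L,\qquad 0<\eta_\theta\le s^2\eta_w,\qquad T=K\lceil 1/(Ls\eta_\theta)\rceil .$$

*With probability at least $1-2^{-K}$, some $k\le T$ has the following properties.*

*(a) There are $\theta^*\in\Theta$ and $\xi\in\mathcal DV_\kappa(\theta^*)$ with $\|\theta_k-\theta^*\|\le\varepsilon/(2\ell_{f_\kappa})$ and $\|\xi\|\le\varepsilon$.*

*(b) If Assumption 4 also holds and $g^\theta$ is affine in $\theta$ on every report history, then*

$$V_\kappa(\theta_k)-\min_\Theta V_\kappa\le\varepsilon,\qquad V_0(\theta_k)-\min_\Theta V_0\le\varepsilon+(n+1)\kappa .$$

The largest allowed step sizes give $T=K\lceil s^{-5}\rceil$, which is polynomial in the parameters.

The proof turns on the *best-response gap* $\Delta=V_\kappa(\theta)-f_\kappa(\theta,w)$. In one step, the slow player's envelope can rise in proportion to $\Delta$, while the fast player's envelope falls in proportion to $\Delta$. In a suitable weighted sum, $\Delta$ disappears.

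**Relation to the printed statement.** Three points are substantive. In each case, Appendix C shows that the alternative makes the theorem false.

1. The printed dominance assumption leaves the state unquantified. We impose it on the state average $B_w$, as in the theorem of Bhandari & Russo that the source paper invokes. Dominance at each state separately does not suffice.
2. The printed theorem writes the mismatch coefficient with $\pi^*$, while the preceding text uses the truthful policy. We use the best response $\pi^*$.
3. The printed step sizes do not list the diameter, and ours depend on it. Ours also display the unlisted constants $c$ and $\sigma$.

The remaining points are conventions.

- The run is random, so we supply a success probability.
- Subgradients are local. Under the printed global definition, a run started at a suboptimal local minimum would violate (a).
- The printed bounds presuppose finite Lipschitz constants and finite $M$. The printed proof also relies on Lipschitz policies and unbiased estimates of bounded variance. We state these as hypotheses.
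- The printed $f_\kappa$ gives its last sum weight $\beta=1$, and we do the same in $f_0$. A common weight $\beta\ge0$ only changes $(n+1)\kappa$ to $(n\beta+1)\kappa$.

## 5 Conclusion

Under the hypotheses of Theorem 4.1, convergence follows from one inequality used twice and one telescoping sum. Global optimality in the affine contextual-bandit case then follows from convexity, with no second convergence argument. We claim no improvement in rate. The hypotheses remain restrictive: finite $M$ confines best responses to states covered by the initial law.

## A Additional Related Work

**Envelopes.** Analyzing a stochastic step by reusing the previous proximal point is due to Davis & Drusvyatskiy (2019), and Lemma B.1 is a form of their argument. Its consequence (1) is essentially Lemma D.3 of Lin et al. (2020). The envelope for the fast player comes from Daskalakis et al. (2021). As we recall their proof, it bounds the gap by the gradient norm of that envelope, sums these norms separately, and substitutes the result into the slow player's recursion. Testing an envelope at a point a short way toward a better one is a device of Fatkhullin et al. (2023).

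**Weighted potentials.** Adding a multiple of the fast player's error to the slow player's objective is standard for unconstrained problems with a Polyak–Łojasiewicz inequality (Yang et al., 2022; see Ha, 2026, for tight rates). There the max-value function is smooth, which fails here. The nonsmooth analyses of Lin et al. (2020) and Boţ & Böhm (2020) need concavity in $w$.

**Policy gradients.** Lemma B.3 and the idea of its proof are due to Bhandari & Russo (2022). Identity (4) is due to Kakade & Langford (2002).

**Positioning.** What we add is the function-value estimate (2). It is linear in the gap, so the gap cancels exactly. The convexity argument of Lemma B.4 and the examples are also ours.

## B Omitted Assumptions and Proofs

**Assumption 1** (Policies). *Each $\mathcal W_i$ is nonempty, compact and convex. The map $w\mapsto\pi^w(b)$ is $C^2$, and is Lipschitz uniformly in $b$. In each agent's MDP, for every $\theta$ and every $w\in\mathcal W_i$:*

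1. *(Closure) some $w^+\in\mathcal W_i$ has $A_w(b,\pi^{w^+})=\max_\pi A_w(b,\pi)$ for all $b$;*
2. *(Dominance) $B_w$ is $c$-dominated on $\mathcal W_i$.*

**Assumption 2** (Mechanisms). *$\Theta$ is nonempty, compact and convex, and $g^\theta$ is $C^2$ in $\theta$ on each report history.*

**Assumption 3** (Environment). *Rewards and type kernels are $C^2$ in the current outcome.*

**Assumption 4** (Contextual bandit). *Type kernels ignore outcomes. Rewards ignore past outcomes and are affine in the current one.*

The $C^2$ conditions play no role once $L$ is finite.

### B.1 Convergence

**Lemma B.1.** *Let $F$ be continuous on a nonempty compact convex set $X$, and let $\varphi\le F$ have a 1-Lipschitz gradient. Define the envelope $\widetilde F(x)=\min_{z\in X}\{F(z)+\|z-x\|^2\}$. Fix $x\in X$ and let $p$ attain this minimum. If $\mathbb EG=\nabla\varphi(x)$, $\mathbb E\|G\|^2\le1$, $\eta>0$ and $x^+=\Pi_X(x-\eta G)$, then*

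$$\mathbb E\widetilde F(x^+)-\widetilde F(x)\le2\eta\big(\widetilde F(x)-\varphi(x)\big)-\eta\|p-x\|^2+\eta^2 .$$

*Proof.* Projection does not increase the distance to $p$, so

$$\mathbb E\widetilde F(x^+)\le F(p)+\mathbb E\|p-x+\eta G\|^2\le\widetilde F(x)+2\eta\langle\nabla\varphi(x),p-x\rangle+\eta^2 .$$

By smoothness and $\varphi(p)\le F(p)$,

$$\langle\nabla\varphi(x),p-x\rangle\le F(p)-\varphi(x)+\tfrac12\|p-x\|^2=\widetilde F(x)-\varphi(x)-\tfrac12\|p-x\|^2.\qquad\square$$

**Lemma B.2.** *Run Algorithm 1 with unbiased estimates on any function $f$ for which $L=D=1$ and every $f(\theta,\cdot)$ is $C$-dominated, where $C\ge1$. Let $V=\max_wf(\cdot,w)$, and let $p(\theta)$ minimize $V+\|\cdot-\theta\|^2$ on $\Theta$. If $0<s\le1/C$, $0<\eta_w\le s^2$, $0<\eta_\theta\le s^2\eta_w$ and $N\ge1/(s\eta_\theta)$, then*

$$\frac1N\sum_{t<N}\mathbb E\|p(\theta_t)-\theta_t\|^2\le8Cs .$$

*Proof.* The point $p(\theta)$ is unique, since it minimizes a maximum of 1-strongly convex functions. Let $\Phi$ be the envelope of $V$, and let $\Psi(\theta,\cdot)$ be the envelope of $-f(\theta,\cdot)$. Condition on the past. Write $(\theta,w)$ and $(\theta^+,w^+)$ for the current and next iterates, and put $\Delta=V(\theta)-f(\theta,w)$.

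*The slow player.* Apply Lemma B.1 with $F=V$ and $\varphi=f(\cdot,w)$. Since $\Phi\le V$,

$$\mathbb E\Phi(\theta^+)-\Phi(\theta)\le2\eta_\theta\Delta-\eta_\theta\|p(\theta)-\theta\|^2+\eta_\theta^2.\tag{1}$$

*The fast player.* Dominance gives $w'\in\mathcal W$ with $\langle\nabla_wf(\theta,w),w'-w\rangle\ge\Delta/C$. Test the minimum defining $\Psi$ at $z=w+s(w'-w)$. Smoothness and $\|z-w\|\le s$ give

$$\Psi(\theta,w)+f(\theta,w)\le-s\Delta/C+\tfrac32s^2 .$$

Now apply Lemma B.1 with $F=\varphi=-f(\theta,\cdot)$. Replacing $\theta$ by $\theta^+$ costs at most $\mathbb E\|\theta^+-\theta\|\le\eta_\theta$, because $\Psi$ is a minimum of functions that are 1-Lipschitz in $\theta$. Hence

$$\mathbb E\Psi(\theta^+,w^+)-\Psi(\theta,w)\le-\frac{2s\eta_w}{C}\Delta+3s^2\eta_w+\eta_w^2+\eta_\theta\le-\frac{2s\eta_w}{C}\Delta+5s^2\eta_w.\tag{2}$$

*The sum.* Let $\lambda=C\eta_\theta/(s\eta_w)\le Cs\le1$, and add $\lambda$ times (2) to (1). The gap cancels. As $\eta_\theta\le Cs$, the expected change in $\Phi+\lambda\Psi$ is at most

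$$\eta_\theta\big(6Cs-\|p(\theta)-\theta\|^2\big).\tag{3}$$

Both $\Phi$ and $-\Psi$ take values in $[\min f,\max f]$, an interval of length at most 1. So $\Phi+\lambda\Psi$ varies by at most 2. Summing (3) over $t<N$ bounds the required average by $6Cs+2/(N\eta_\theta)\le8Cs$. $\square$

### B.2 Two Properties of the Objective

Throughout this subsection, $L$ and $M$ are finite.

**Lemma B.3.** *Under Assumption 1, $f_\kappa(\theta,\cdot)$ is $C$-dominated, and $\max_{w_i}U_i(\theta,w_i)=U_i^*(\theta)$ for each $i$.*

*Proof.* Fix $\theta$ and an agent, and drop both from the notation. Telescoping $J_w$ along a trajectory of $\pi$ gives

$$U(\pi)-U(w)=\int A_w(b,\pi)\,d_\pi(db).\tag{4}$$

Therefore

$$U(w')-U(w)-B_w(w')=\int A_w(b,\pi^{w'})\,(d_{w'}-d_w)(db).$$

Since the policies are uniformly Lipschitz, the integrand is uniformly $O(\|w'-w\|)$. So is the total variation of $d_{w'}-d_w=\gamma d_{w'}(P_{w'}-P_w)(I-\gamma P_w)^{-1}$. Thus $U$ and $B_w$ have the same derivative at $w$ in every feasible direction.

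By closure, $\bar A=A_w(\cdot,\pi^{w^+})$ is nonnegative and at least $A_w(\cdot,\pi^*)$. Using (4), then $d_{\pi^*}\le M\mu\le Md_w$, then dominance with $B_w(w)=0$, we get

$$U^*-U(w)\le\int\bar A(b)\,d_{\pi^*}(db)\le MB_w(w^+)\le cM\max_{w'}\langle\nabla U(w),w'-w\rangle .$$

The right side vanishes at a maximizer of $U$, so $\max U=U^*$. Finally, multiply the display by $\alpha$ and sum over agents. The maxima add because $\mathcal W$ is a product. $\square$

For part (b), the source paper asserts that $f_\kappa$ is affine in $\theta$. However, $\phi_\kappa$ is nonlinear, and a deviator may react to outcomes that depend on $\theta$. The next lemma proves what is needed.

**Lemma B.4.** *Under the hypotheses of Theorem 4.1(b), $V_\kappa$ is convex.*

*Proof.* For a fixed history of types and reports, each reward is affine in $\theta$. So a payoff is affine whenever the law of that history does not depend on $\theta$. Since type kernels ignore outcomes, this applies to $v$ and $h_i$.

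Fix a segment $S\subseteq\Theta$. Two report histories yield the same outcome either on all of $S$ or at no more than one point. There are countably many pairs of histories, so deleting these single points leaves a dense set $S'\subseteq S$.

On $S'$, the partition of report histories by outcome is constant, and seeing an outcome amounts to seeing a cell of this partition. Describe agent $i$'s strategies as functions of her own types, her own reports and the cells she has seen. Each strategy then induces a law of types and reports that does not depend on $\theta$. Hence $U_i^*$ agrees on $S'$ with a supremum of affine functions. By Lemma B.3,

$$V_\kappa=\phi_\kappa(v-\delta)+\alpha\sum_i(U_i^*-h_i)+\sum_i\phi_\kappa(h_i).$$

As $\phi_\kappa$ is convex, $V_\kappa$ satisfies the convexity inequality for triples in $S'$. It is Lipschitz, so the inequality extends to $S$. $\square$

### B.3 Proof of Theorem 4.1

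Divide the variables by $D$ and the objective by $LD^2$. This turns the run into one with $L=D=1$, step sizes $L\eta_\theta$ and $L\eta_w$, and the same dominance constant. By Lemma B.3, Lemma B.2 applies with $N=\lceil1/(Ls\eta_\theta)\rceil$.

In the original units, $p(\theta)$ minimizes $V_\kappa+L\|\cdot-\theta\|^2$. With $\rho=\varepsilon/(3LD)$, the conclusion reads

$$\frac1N\sum_{t<N}\mathbb E\|p(\theta_t)-\theta_t\|^2\le8CsD^2=\rho^2/2 .$$

By Markov's inequality, with probability at least $1/2$ some $k<N$ has $\|p(\theta_k)-\theta_k\|\le\rho$. The starting point was arbitrary, so the same holds in each block of $N$ steps, given the past. All $K$ blocks therefore fail with probability at most $2^{-K}$. Fix a successful $k$.

(a) Put $\theta^*=p(\theta_k)$ and $\xi=2L(\theta_k-\theta^*)$. Expanding the squares in the minimality of $\theta^*$ gives

$$V_\kappa(z)\ge V_\kappa(\theta^*)+\langle\xi,z-\theta^*\rangle-L\|z-\theta^*\|^2\qquad(z\in\Theta).$$

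So $\xi\in\mathcal DV_\kappa(\theta^*)$. Also $\|\xi\|\le2L\rho\le\varepsilon$ and $\|\theta_k-\theta^*\|\le\rho\le\varepsilon/(2\ell_{f_\kappa})$.

(b) By Lemma B.4, $V_\kappa(\theta^*)-\min V_\kappa\le\|\xi\|D$. Since $V_\kappa$ is $L$-Lipschitz,

$$V_\kappa(\theta_k)-\min V_\kappa\le L\rho+2L\rho D\le\varepsilon .$$

Finally, $0\le|x|-\phi_\kappa(x)\le\kappa$ gives $V_\kappa\le V_0\le V_\kappa+(n+1)\kappa$, which yields the second bound. $\square$

**Remark** (Bias). Truncating trajectories, or evaluating $\phi_\kappa'$ at a sample mean, biases $G$. The proof tolerates a conditional bias of norm at most $s^2$. In the normalized units, the bound of Lemma B.1 gains the term $2\eta s^2$. Then $8Cs$ becomes $12Cs$, and it suffices to replace 144 by 216 in the definition of $s$.

## C Omitted Examples

These examples justify points 1–3 of Section 4. The proof does not use them.

Each has one agent with truthful payoff zero, $\alpha=1$, $\gamma\in(0,1)$, and exact gradients. The outcome records $\theta$, and the principal's reward depends only on $\theta$. We can therefore make $\phi_\kappa(v-\delta)$ equal any smooth function $\chi(\theta)$, up to an additive constant that we omit.

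In Examples 1 and 3, the state is the agent's permanent type $j$, uniform on $\{1,2\}$. Reporting $\hat t$ earns $2(1-\gamma)a_j(\theta)(\hat t-j)^2$. If she lies with probability $m_j(w)$, then

$$f_\kappa=\chi(\theta)+\sum_ja_j(\theta)m_j(w),\qquad M=1/(1-\gamma).$$

**Example 1** (Dominance at each state does not suffice). Take $\Theta=[0,1]$, $\mathcal W=[0,1]^3$, $a_j=\theta/2$, $\chi=-2\theta/3$, and

$$m_j=\frac{w_3(1+e_j)}2,\qquad e_{1,2}=\frac{1\pm(w_1-w_2)+2w_1w_2}{3}\in[0,1].$$

Closure holds with $w^+=(1,1,1)$.

The function $e_1$ is 12-dominated. If $w_1\le3/4$, raising $w_1$ to 1 has linearized gain at least $1/12$. Otherwise both partial derivatives are at least $1/6$, while $1-e_1\le2-w_1-w_2$. The same holds for $e_2$ by symmetry. Since $1-m_j=(1-w_3)+w_3(1-e_j)/2$, each $m_j$ is 12-dominated too, and hence so is the action value at each state.

Here $f_\kappa=\theta\,(w_3(2+w_1w_2)-2)/3$, so the algorithm never leaves $\theta=1$, $w=(0,0,1)$. But $V_\kappa=\theta/3$ has a subgradient of norm below $1/3$ only at 0. So (a) fails for small $\varepsilon$.

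**Example 2** (Truthful mismatch does not suffice). Take $\Theta=[0,1]$, $\chi=0$, a fixed known type, and two possible reports. The mechanism pays $\theta$ once if the agent's first lie is immediately followed by another.

The states are "no lie yet", "first lie just told" and "later", and $w\in[0,1]^3$ lists the probabilities of lying in them. Assumption 1 holds with $c=1$. The truthful policy stays in the initial state, so its mismatch coefficient is $1/(1-\gamma)$. Yet

$$f_\kappa=\frac{\gamma\theta w_1w_2}{1-\gamma+\gamma w_1},\qquad V_\kappa=\gamma\theta .$$

The algorithm never leaves $\theta=1$, $w=0$, so (a) fails for small $\varepsilon$.

**Example 3** (Step sizes must depend on the diameter). Fix any $\eta_\theta,\eta_w>0$. For large $R$, let $\nu=\eta_w/R^2$ and take

$$\Theta=[-1,1]^2,\quad\mathcal W=[-R,R]^2,\quad m_j=\tfrac12(1+w_j/R),\quad a_j=2\theta_j,\quad\chi=\tfrac\nu2\|\theta\|^2-\theta_1-\theta_2 .$$

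Then $f_\kappa=\langle\theta,w\rangle/R+\frac\nu2\|\theta\|^2$. Assumptions 1–3 hold with $c=1$ and $L\le4$, and $M$ does not depend on $R$.

Identify $\mathbb R^2$ with $\mathbb C$. Before projection, the update multiplies $(\theta,w)$ by

$$\begin{pmatrix}1-\eta_\theta\nu&-\eta_\theta/R\\ \eta_w/R&1\end{pmatrix}.$$

This matrix has determinant 1 and trace $2-\eta_\theta\nu$. So it has an eigenvalue $\zeta$ with $|\zeta|=1$ and $|\zeta-1|^2=\eta_\theta\nu$.

Start at the eigenvector $\big(1,\ \eta_w/(R(\zeta-1))\big)$, whose second entry has modulus $\sqrt{\eta_w/\eta_\theta}\le R$. The projections never act, and $\|\theta\|=1$ at every step. But every subgradient of $V_\kappa=\|\theta\|_1+\frac\nu2\|\theta\|^2$ away from 0 has norm at least 1. So (a) fails for every $T$.
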